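# The Number and Posterior Probability of Likelihood Modes in the One-Way Random Effects Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hobert and Casella proposed locating the maximum of a restricted likelihood by Gibbs sampling under flat priors. The method presumes that the highest mode lies in an area of high probability. We determine how badly this can fail in the unbalanced one-way random effects model, taking the worst case over all layouts and data with at most $N$ observations. If there are at least three degrees of freedom both between and within groups, the smallest possible posterior probability that the restricted likelihood is within a fixed factor of its maximum has exact order $1/(N\log N)$. We also count the modes of the full and restricted likelihoods. The largest possible number has exact order $N^{1/3}$. The largest possible number that are separated by valleys of a fixed depth is asymptotic to $(\log N)^2/(4\pi^2)$, whatever that depth.

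KEYWORDS: Flat Prior; Gibbs Sampler; Multimodality; Positive Quadrature; Restricted Maximum Likelihood; Variance Components.

## 1. INTRODUCTION

Under flat priors, the posterior density of the variance components of a linear mixed model is proportional to the restricted likelihood. Hobert and Casella (1996, Sec. 3.2) turned this into an aid to optimization. After checking propriety, one runs the Gibbs sampler and starts a local search from the draws of largest likelihood. They noted that this relies on the mode being in an area of high probability, and remarked in passing that it had been in all of their examples. A peak can be tall and narrow, however, and we have found no study of how far their observation extends.

We examine it in their introductory model, with unequal group sizes:

$$y_{ij}=\beta+u_i+\epsilon_{ij},\qquad i=1,\ldots,k,\quad j=1,\ldots,J_i. \tag{1.1}$$

The $u_i\sim N(0,\sigma^2)$ and $\epsilon_{ij}\sim N(0,\sigma_\epsilon^2)$ are mutually independent, and $n=\sum J_i$. Two questions arise: 1. How little posterior probability can lie near the top of the restricted likelihood? and 2. How many other peaks can a local search meet?

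The first question is answered in Section 2. With $n\le N$, $k\ge4$ and $n-k\ge3$, the probability is never of smaller order than $1/(N\log N)$, and this order is attained. Related work includes Liu and Hodges (2003), on bimodality caused by inverted gamma priors in the balanced model, and Carriquiry and Kliemann (2007), on posterior modes after the variances are integrated out. Henn and Hodges (2014) discuss multimodal restricted likelihoods, and Lavine, Bray and Hodges (2015) give an algorithm that maps all high regions for a given data set.

The second question is answered in Section 3. The closest work is Gross, Drton and Petrović (2012), who count the complex solutions of the likelihood equations for (1.1) and give examples with two modes; see Grządziel (2016) for an extension. Their formulas bound the number of modes, for generic data, by four times the number of distinct group sizes, which is $O(N^{1/2})$. We know of no earlier proof that the number is unbounded. We show that its maximum has order $N^{1/3}$, and we find the asymptotic number, including the constant, when shallow modes are disregarded. Section 4 discusses the scope of the results, and proofs are in the Appendix.

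## 2. THE PROBABILITY OF THE HIGHEST MODE

### 2.1 The Likelihoods

By a *data set* we mean a layout with $k\ge2$, together with observations whose within-group sum of squares is positive. In particular, $n>k$. Order the groups so that $J_1\le\cdots\le J_k$, and let $t=\sigma^2/\sigma_\epsilon^2$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated.

Let $\mathbf Z$ be the matrix of group indicators, and let the columns of $\mathbf K$ be an orthonormal basis for the contrasts in $\mathbb R^n$. The nonzero eigenvalues of $\mathbf Z\mathbf Z'$ are the $J_i$. By Cauchy interlacing, the $k-1$ nonzero eigenvalues of $\mathbf K'\mathbf Z\mathbf Z'\mathbf K$ satisfy

$$J_j\le\lambda_j\le J_{j+1}. \tag{2.1}$$

Thus any group size that occurs twice is one of the $\lambda_j$. The generalized least squares residual sum of squares is

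$$Q(t)=\mathbf y'\mathbf K(\mathbf I+t\mathbf K'\mathbf Z\mathbf Z'\mathbf K)^{-1}\mathbf K'\mathbf y=v_0+\sum_{j=1}^{k-1}\frac{v_j}{1+\lambda_jt}. \tag{2.2}$$

Here $v_0$ is the within-group sum of squares, and the other $v_j$ are squared coordinates of $\mathbf K'\mathbf y$ in an eigenbasis. Every choice of $v_0>0$ and $v_1,\ldots,v_{k-1}\ge0$ arises from some $\mathbf y$.

The restricted likelihood $\mathcal L_r$, and the full likelihood maximized over $\beta$, are both proportional to

$$(\sigma_\epsilon^2)^{-m/2}D(t)^{-1/2}\exp\{-Q(t)/(2\sigma_\epsilon^2)\},\qquad D(t)=\prod_{j=1}^d(1+\xi_jt).$$

For the restricted likelihood $(m,d,\xi_j)=(n-1,k-1,\lambda_j)$, and for the full likelihood $(m,d,\xi_j)=(n,k,J_j)$. In both cases

$$\xi_j\ge1,\qquad \sum_j\xi_j\le m,\qquad \gamma:=d/m<1. \tag{2.3}$$

Maximizing over $\sigma_\epsilon^2$ gives, up to a constant, the profile log likelihood

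$$\ell(t)=-\tfrac12\log D(t)-\tfrac m2\log Q(t),\qquad t\ge0. \tag{2.4}$$

It tends to $-\infty$ as $t\to\infty$. Its local maxima correspond one to one with those of the likelihood, and we call them *modes*.

### 2.2 Flat Priors and Gibbs Sampling

Place flat priors on $\beta$, $\sigma^2$ and $\sigma_\epsilon^2$. By Theorem 1 of Hobert and Casella (1996), the posterior is proper exactly when $k\ge4$ and $n\ge6$. For $\delta>0$, define the near-optimal region

$$H_\delta=\{(\sigma^2,\sigma_\epsilon^2):\mathcal L_r\ge e^{-\delta}\max\mathcal L_r\}.$$

Let $p_\delta(N)$ be the infimum of $\Pr(H_\delta\mid\mathbf y)$ over data sets with $n\le N$, $k\ge4$ and $n-k\ge3$.

**Theorem 1.** For every $\delta>0$ there are constants $c_\delta,C_\delta>0$ such that

$$\frac{c_\delta}{N\log N}\le p_\delta(N)\le\frac{C_\delta}{N\log N},\qquad N\ge7.$$

In contrast, for any fixed layout with $k\ge4$, $n\ge6$ and $n-k\in\{1,2\}$, the infimum of $\Pr(H_\delta\mid\mathbf y)$ over the data is zero.

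Under the stated conditions on $k$ and $n-k$, the Gibbs sampler therefore spends a long-run fraction of at least $c_\delta/(N\log N)$ of its iterations in $H_\delta$, whatever the data. The worst order occurs with four groups, two of them singletons and two of size about $N/2$. The highest peak then has width of order $1/N$ in $t$, and a lower peak has width of order $\log N$. For such data, a stationary chain needs at least of order $N\log N$ iterations to reach $H_\delta$ with probability one half.

## 3. THE NUMBER OF MODES

The results of this section hold for each of the two likelihoods, with no condition on the degrees of freedom beyond the definition of a data set.

### 3.1 All Modes

Let $M(N)$ be the largest number of modes among data sets with $n\le N$.

**Theorem 2.** For every data set, the positive stationary points $t_i$ of $\ell$ satisfy

$$\sum_i\left\{n^{-1/3}+\min(1,\sqrt{t_i})\right\}\le C. \tag{3.1}$$

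Moreover, $cN^{1/3}\le M(N)\le CN^{1/3}$ for $N\ge3$.

Inequality (3.1) also locates the modes. For $0<t_0\le1$, at most $C/\sqrt{t_0}$ of them have a variance ratio above $t_0$, however large the sample.

The lower bound comes from a connection with numerical integration. Making $\ell$ nearly constant amounts to finding a quadrature rule with nodes $\lambda_j$ and weights $\lambda_jv_j$, which must be nonnegative. A rule of degree about $h$ can be built on $h$ nodes with Chebyshev spacing. Such nodes fit on the integers in an interval of length $h^2$, and the corresponding groups contain of order $h^3$ observations.

### 3.2 Modes Separated by Valleys

The modes in that construction are very shallow. The following definition discards such modes.

**Definition 1.** The function $\ell$ has $M$ *peaks of depth* $\delta$ if there are points $t_1<t_1'<t_2<\cdots<t_{M-1}'<t_M$ such that $\ell(t_i')\le\min\{\ell(t_i),\ell(t_{i+1})\}-\delta$ for each $i<M$.

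Let $M_\delta(N)$ be the largest such $M$ among data sets with $n\le N$.

**Theorem 3.** For every fixed $\delta>0$,

$$\lim_{N\to\infty}\frac{M_\delta(N)}{(\log N)^2}=\frac1{4\pi^2}.$$

The constant has a simple origin. As a function of $\log t$, the log likelihood is analytic in a strip of half-width $\pi$, and near a stationary point $t$ its derivative is at most of order $Nt$. This allows about $\log(Nt)/(2\pi^2)$ peaks per unit of $\log t$. Integration over $1/N\le t\le1$ gives the constant.

The construction that attains this rate also shows that there is no restriction on the local shape of the likelihood.

**Theorem 4.** Let $F$ be continuous on a compact interval and let $\eta>0$. For all large $N$ there is a data set with $n\le N$ such that $|\ell(N^{-1/2}e^x)-F(x)|\le\eta$ for every $x$ in the interval.

Dinh and Matsen (2017) prove a result in the same spirit for phylogenetic likelihoods.

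## 4. DISCUSSION

In the one-way model, the premise of the Gibbs search can fail, but only by a factor of order $N\log N$ once both degrees of freedom are at least three. A multiple of $N\log N$ independent posterior draws then finds a near-optimal point with high probability, for every data set. Theorem 1 does not bound the time a Gibbs chain needs to cross a valley, so it gives no such guarantee for a dependent run of that length.

All of the results concern the worst case. The constructed modes persist under small changes of the data, but we do not claim that such data are likely under (1.1). The proofs also use the bound $\lambda_j\ge1$, which may fail when covariates are present. Those models, models with several random factors, and the constant in Theorem 2 are not treated here.

## REFERENCES

Carriquiry, A. L., and Kliemann, W. (2007), "The Modes of Posterior Distributions for Mixed Linear Models," *Proyecciones*, 26, 281–308.

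Cifarelli, D. M., and Regazzini, E. (1990), "Distribution Functions of Means of a Dirichlet Process," *The Annals of Statistics*, 18, 429–442.

Dinh, V., and Matsen, F. A. (2017), "The Shape of the One-Dimensional Phylogenetic Likelihood Function," *The Annals of Applied Probability*, 27, 1646–1677.

Gross, E., Drton, M., and Petrović, S. (2012), "Maximum Likelihood Degree of Variance Component Models," *Electronic Journal of Statistics*, 6, 993–1016.

Grządziel, M. (2016), "On the Maximum Likelihood Degree of Linear Mixed Models With Two Variance Components," arXiv:1608.08789.

Henn, L., and Hodges, J. S. (2014), "Multiple Local Maxima in Restricted Likelihoods and Posterior Distributions for Mixed Linear Models," *International Statistical Review*, 82, 90–105.

Hobert, J. P., and Casella, G. (1996), "The Effect of Improper Priors on Gibbs Sampling in Hierarchical Linear Mixed Models," *Journal of the American Statistical Association*, 91, 1461–1473.

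Lavine, M., Bray, A., and Hodges, J. (2015), "Approximately Exact Calculations for Linear Mixed Models," *Electronic Journal of Statistics*, 9, 2293–2323.

Liu, J., and Hodges, J. S. (2003), "Posterior Bimodality in the Balanced One-Way Random-Effects Model," *Journal of the Royal Statistical Society*, Ser. B, 65, 247–255.

Mhaskar, H. N., Narcowich, F. J., and Ward, J. D. (2001), "Spherical Marcinkiewicz–Zygmund Inequalities and Positive Quadrature," *Mathematics of Computation*, 70, 1113–1130.

Polyanskiy, Y., and Wu, Y. (2020), "Self-Regularizing Property of Nonparametric Maximum Likelihood Estimator in Mixture Models," arXiv:2008.08244.

Zygmund, A. (1959), *Trigonometric Series* (2nd ed.), Cambridge: Cambridge University Press.

## APPENDIX: THEOREM PROOFS

### A.1 Proof of Theorem 1

We use the restricted likelihood and write $r=n-k=m-d$. Change variables to $t$ and $X=Q(t)/\sigma_\epsilon^2$. Under the posterior these are independent, $X\sim\chi^2_{m-4}$, and the density of $t$ is proportional to

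$$\psi=D^{-1/2}Q^{2-m/2}=e^\ell Q^2=e^{(1-4/m)\ell}D^{-2/m}. \tag{A.1}$$

Let $t_*$ maximize $\ell$, and put $\ell_*=\ell(t_*)$, $\psi_*=\psi(t_*)$ and $\tau=1+t_*$. Then

$$\log(\mathcal L_r/\max\mathcal L_r)=\ell(t)-\ell_*+\left\{\tfrac m2\log(X/m)-\tfrac12(X-m)\right\}.$$

The term in braces is nonpositive. It exceeds $-\delta/2$ with positive probability for each $m\ge5$, and it converges in law to $-\chi_1^2/2$ as $m\to\infty$. Hence

$$c_\delta\Pr(\ell\ge\ell_*-\delta/2\mid\mathbf y)\le\Pr(H_\delta\mid\mathbf y)\le\Pr(\ell\ge\ell_*-\delta\mid\mathbf y). \tag{A.2}$$

*Lower bound.* Assume $d,r\ge3$ and, without loss of generality, $\delta\le1$. By (2.3) and the concavity of $\lambda/(1+\lambda t)$ in $\lambda$,

$$\frac d{1+t}\le(\log D)'(t)\le\frac d{\gamma+t}\le\frac m{1+t}. \tag{A.3}$$

For $t<t'$ and $R=(1+t')/(1+t)$, integration gives

$$R^d\le D(t')/D(t)\le\min\{R^m,(R/\gamma)^d\}. \tag{A.4}$$

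Since $Q$ is nonincreasing, (A.3) shows that $\ell\ge\ell_*-\delta/2$ on $[t_*,t_*+\delta\tau/m]$. By (A.1), $\psi\ge\psi_*/e$ on the same interval. It therefore suffices to prove

$$\int_0^\infty\psi\,dt\le C\tau\psi_*\log n. \tag{A.5}$$

From the last form of (A.1), for all $t$,

$$\psi(t)/\psi_*\le\{D(t_*)/D(t)\}^{2/m}. \tag{A.6}$$

First take $t<t_*$, with $R=\tau/(1+t)$. If $\gamma\le1/3$, then (A.4) and (A.6) give $\psi/\psi_*\le CR^{2/3}$.

Suppose instead that $\gamma>1/3$. Since $\lambda_j\ge1$, the function $Q$ is convex in $\rho=1/(1+t)$. The point $t_*>0$ is stationary, so at $t_*$

$$\frac\rho Q\frac{dQ}{d\rho}=-\frac{\tau Q'}Q=\frac\tau m(\log D)'\ge\gamma.$$

The tangent line gives $Q(t)/Q(t_*)\ge1+\gamma(R-1)\ge\gamma R$. Now use $\log(1/\gamma)\le r/d$ and $d+m\le4d$ to obtain

$$\psi(t)/\psi_*\le(R/\gamma)^{d/2}(\gamma R)^{2-m/2}\le R^2\exp\{-\tfrac r2(\log R-4)\}.$$

For $\log R\ge4$ this is at most $e^6R^{1/2}$, because $r\ge3$. For $\log R<4$, (A.4) and (A.6) give $\psi/\psi_*\le R^2\le e^6R^{1/2}$. Thus $\psi\le C\psi_*R^{2/3}$ in all cases, and $\int_0^{t_*}\psi\le C\tau\psi_*$.

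Next take $t>t_*$. If $\gamma>2/3$, then (A.4) and (A.6) give $\psi/\psi_*\le\{\tau/(1+t)\}^{4/3}$, whose integral is $3\tau$.

Suppose that $\gamma\le2/3$. Put $f(t)=1-v_0/Q(t)$, which is nonincreasing, and let $T=\kappa\tau$ with $\kappa\ge10$. We have $1+\lambda_jT\ge\kappa(1+\lambda_jt_*)$ and $\ell(T)\le\ell_*$. Therefore

$$1+(\kappa-1)f(T)\le\frac{Q(t_*)}{Q(T)}\le\left\{\frac{D(T)}{D(t_*)}\right\}^{1/m}\le(2\kappa/\gamma)^\gamma.$$

Here $\gamma^{-\gamma}\le\min(2,1+2\gamma\log n)$. Convexity in $\gamma$ gives $(2\kappa)^\gamma\le1+\frac32\gamma(2\kappa)^{2/3}$. It follows that

$$(\kappa-1)f(T)\le\gamma\{2\log n+3(2\kappa)^{2/3}\}.$$

Taking $\kappa$ to be a large absolute multiple of $\log n$ makes $f(T)\le\gamma/10$. Since $-tQ'/Q\le f$ and $d\ge3$, for $t\ge T$ we get

$$t\ell'(t)\le-\frac d2\left(\frac{10}{11}-\frac1{10}\right)\le-\frac65.$$

So $\psi(t)\le\psi_*\min\{1,(T/t)^{6/5}\}$ for $t>t_*$. The integral of this bound is at most $6T\psi_*$, which proves (A.5).

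*Upper bound.* It suffices to consider large $N$. Take groups of sizes $1$, $1$, $\lfloor N/2\rfloor-1$ and $\lceil N/2\rceil-1$. By (2.1) and the trace identity $\sum\lambda_j=n-\sum J_i^2/n$, we have $\lambda_1=1$, $1\le\lambda_2\le3$ and $\lambda_3\asymp N$. Choose

$$v_0=m,\qquad v_1=v=\log N+3\log\log N-b,\qquad v_2=v_3=0,$$

where $b$ is a constant. Uniformly in $t$, we have $Q(t)/Q(0)\to1$ and

$$2\{\ell(t)-\ell(0)\}=-\log D(t)+\frac{vt}{1+t}+o(1). \tag{A.7}$$

For $t\ge1$ and $x=v/(1+t)$, this equals $-b+3\log x-x+O(1)$, where the $O(1)$ is absolute once $N$ is large. Fix $b$, depending on $\delta$, so that (A.7) is below $-2\delta$ for all $t\ge1$. It is still bounded below on $[v,2v]$, so $\int\psi\ge c_\delta\psi(0)\log N$.

On $[1/\log N,1]$, (A.7) tends uniformly to $-\infty$. On $[0,1/\log N]$ it is at most $2-\log(1+\lambda_3t)$. Hence

$$\{\ell\ge\ell_*-\delta\}\subset\{\ell\ge\ell(0)-\delta\}\subset[0,C_\delta/N],$$

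and $\psi\le C\psi(0)$ on this interval. The bound follows from (A.2).

*The case $r\le2$.* Fix the layout, put $v_j=1$ for $j\ge1$, and let $v_0\to0$. Constants may now depend on the layout and on $\delta$. The function $\ell$ is bounded on $[0,1]$. For $t\ge1$,

$$e^\ell\asymp t^{r/2}(1+v_0t)^{-m/2},\qquad \psi\asymp t^{r/2-2}(1+v_0t)^{2-m/2}.$$

Thus $\ell\ge\ell_*-\delta$ forces $t\asymp1/v_0$, and this set has $\psi$-mass $O(v_0^{1-r/2})$. The total mass is at least $c\int_1^{1/v_0}t^{r/2-2}dt$. The ratio tends to zero for $r=1$ and for $r=2$. □

### A.2 Proof of Theorem 2

The upper bounds here and in Section A.3 use the following form of Jensen's inequality. Suppose $f$ is analytic with $|f|\le A_0$ on a domain that $\Phi$ maps conformally onto the unit disc, with $\Phi(z_0)=0$. If $f$ vanishes at distinct points $z_i$, then

$$|f(z_0)|\le A_0\prod_i|\Phi(z_i)|. \tag{A.8}$$

Polyanskiy and Wu (2020) use zero counting of this kind for mixture likelihoods.

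*Upper bound.* Put $s=1/t$ and $\phi_b(s)=1/(1+bs)$ for $0<b\le1$. Let $b_j=1/\lambda_j$ and $A=m^{-1}\sum_j\phi_{1/\xi_j}$. Differentiating (2.4) gives

$$E(s):=-\frac2m\,tQ(t)\ell'(t)=v_0A+\sum_{j\ge1}v_jb_jE_{b_j},\qquad E_b=s\phi_b(A-\phi_b).$$

Let $\alpha=1-\gamma$ and $a=m^{-1}\sum(1-1/\xi_j)$. By (2.3), $0\le a\le m^{-1}\sum(\xi_j-1)\le\alpha$. The identity $\phi_b-\phi_1=(1-b)s\phi_b\phi_1$ gives

$$A-\phi_b=-\alpha\phi_1+\frac1m\sum_j(1-1/\xi_j)\,s\phi_{1/\xi_j}\phi_1-(1-b)\,s\phi_b\phi_1. \tag{A.9}$$

So $E$ is a linear combination of products of at most three factors of the form $\phi_b$ or $s\phi_b$. At most two factors in each product have $b\ne1$. The absolute values of the coefficients sum to at most $2S$, where

$$S=v_0\gamma+\sum_{j\ge1}v_jb_j(\alpha+1-b_j)>0.$$

We first show that $E$ is not small compared with $S$. For a series $f=f_0+f_1s+f_2s^2+\cdots$, let $\Lambda(f)=f_0-4f_1-f_2$. Then $\Lambda(\phi_b)=1+4b-b^2\ge1$, so $\Lambda(A)\ge\gamma$. Also

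$$E_b=-\alpha s+\{\alpha b+\alpha+a-(1-b)\}s^2+\cdots,$$

so $\Lambda(E_b)\ge\alpha+1-b$. Therefore $\Lambda(E)\ge S$. Since $E$ is analytic in $|s|<1$, Cauchy's estimates give a point $s_0$ with $|s_0|=1/4$ and $|E(s_0)|\ge cS$.

Now set $L=16n^{2/3}$ and $\varepsilon=1/L$, and substitute $s=(z^2-1)/(1-\varepsilon z^2)$. Then

$$\phi_b=\frac{1-\varepsilon z^2}{\Delta_b},\qquad s\phi_b=\frac{z^2-1}{\Delta_b},\qquad \Delta_b=1-b+(b-\varepsilon)z^2.$$

We bound these functions on the half-plane $\operatorname{Re}z\ge1/2$.

If $b\ge\varepsilon$, then $\Delta_b=(1-\varepsilon)z\{\theta/z+(1-\theta)z\}$ for some $\theta\in[0,1]$. The expression in braces has real part at least $1/(8|z|^2)$. Hence $|\phi_b|$ and $|s\phi_b|$ are at most $C|z|^3$.

If $b<\varepsilon$, then $\Delta_b=(1-b)(1-z^2/z_b^2)$ for a real $z_b\ge\sqrt L$. The function $B_b=(z_b-z)/(z_b+z)$ satisfies $|B_b|\le1$ and

$$|B_b/\Delta_b|=(1-b)^{-1}|1+z/z_b|^{-2}\le2.$$

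Let $B$ be the product of the $B_b$ over the distinct values $b<\varepsilon$ among the $1/\xi_j$ and $1/\lambda_j$. There are at most $2n/L$ such values. By the description of $E$ after (A.9), the rational function

$$f(z)=\frac{B(z)^2E(s(z))}{Sz^9}$$

is analytic and bounded by $C$ on the half-plane.

The point $z_0=\{(1+s_0)/(1+\varepsilon s_0)\}^{1/2}$ satisfies $|z_0-1|\le1/4$. Each $|B_b(z_0)|$ is at least $\exp(-C/\sqrt L)$, so $|B(z_0)|\ge\exp(-Cn/L^{3/2})\ge c$. Thus $|f(z_0)|\ge c$.

Each stationary point $t_i>0$ gives a distinct real zero $z_i$ of $f$, with

$$1<z_i\le\min\{\sqrt L,\sqrt{1+1/t_i}\}.$$

Apply (A.8) with $\Phi(z)=(z-z_0)/(z+\bar z_0-1)$. Since

$$1-|\Phi(z_i)|^2=\frac{(2\operatorname{Re}z_0-1)(2z_i-1)}{|z_i+\bar z_0-1|^2}\ge\frac c{z_i},$$

we obtain $\sum1/z_i\le C$. This proves (3.1), and hence $M(N)\le CN^{1/3}$.

*Lower bound.* Two lemmas are needed. The representation in the first is a form of the identity of Cifarelli and Regazzini (1990). Write $\Xi(x)=\#\{j:\xi_j>x\}$ and $Q_0=D^{-1/m}$, so that

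$$\ell=-\tfrac m2\log(Q/Q_0). \tag{A.10}$$

**Lemma 1.** Suppose $\gamma\le1/2$ and all $\xi_j\le L$. Define

$$\mu_0(x)=\pi^{-1}\sin\{\pi\Xi(x)/m\},\qquad P(x)=\prod_j\left|\frac x{x-\xi_j}\right|^{1/m},\qquad \mu=\mu_0P.$$

Then $2\Xi/(\pi m)\le\mu_0\le\Xi/m$, $\int_0^L\mu\le1$, and

$$Q_0(1/s)=1-\int_0^L\frac{\mu(x)}{s+x}\,dx,\qquad s>0.$$

Moreover, $\int_0^X|P-1|\,dx\le C\gamma X\{1+\log(L/X)\}$ for $0<X\le L$.

*Proof.* The bounds on $\mu_0$ follow from $\Xi/m\le1/2$. The function $\prod\{s/(s+\xi_j)\}^{1/m}$ is analytic off $[-L,0]$ and tends to 1 at infinity. Its singularities have order at most $\gamma<1$, and its imaginary part at $-x+i0$ is $\pi\mu(x)$. Cauchy's formula gives the representation. Letting $s\to\infty$ gives $\int\mu=\sum\xi_j/m\le1$.

For $0<x<X$, the arithmetic–geometric mean inequality gives $P\le d^{-1}\sum(X/|x-\xi_j|)^\gamma$. So the average of $P$ on $(0,X)$ is at most $2^\gamma/(1-\gamma)\le1+C\gamma$. Also $P\ge(x/L)^\gamma\ge1-\gamma\log(L/x)$. Now integrate $|P-1|=P-1+2(1-P)^+$. □

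The second lemma is a version of the positive quadrature argument of Mhaskar, Narcowich and Ward (2001). The *angle* of a point of an interval $I$ is $\theta\in[0,\pi]$ if the affine map of $I$ onto $[-1,1]$ takes the point to $\cos\theta$.

**Lemma 2.** For every $B\ge1$ there is $c_B>0$ with the following property. Let $p\ge1$ be an integer, and let a finite set of nodes in $I$ have an angle within $c_B/p$ of every point of $[0,\pi]$. Suppose that, for some $a>0$,

$$a\le\omega_0\le Ba\ \text{ a.e. on }I,\qquad \int_I|\omega-\omega_0|\le c_Ba|I|/p^2.$$

Then $(\int_Ix^l\omega\,dx)_{l=0}^p$ is an interior point of the convex cone generated by the vectors $(1,x,\ldots,x^p)$ at the nodes.

*Proof.* Take $I=[-1,1]$ and $a=1$. By the supporting hyperplane theorem, it is enough to show that $\int g\omega>0$ for every nonzero polynomial $g$ of degree at most $p$ that is nonnegative at the nodes.

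Put $f(\theta)=g(\cos\theta)\sin\theta$, an odd trigonometric polynomial of degree at most $p+1$. Bernstein's inequality states that $\|f'\|\le(p+1)\|f\|$ in both $L^1$ and $L^\infty$ (Zygmund 1959, Chap. X). Hence $\int_0^\pi|f'|\le(p+1)\|g\|_1$.

The negative part $f^-(\theta)$ is at most the integral of $|f'|$ between $\theta$ and the nearest node angle. Therefore

$$\int g^-=\int_0^\pi f^-\le\frac{2c_B}p\int_0^\pi|f'|\le4c_B\|g\|_1.$$

Since $f(0)=f(\pi)=0$, we also have $\|f\|_\infty\le(p+1)\|g\|_1$ and $\|g\|_\infty\le\frac\pi2\|f'\|_\infty\le7p^2\|g\|_1$. Thus

$$\int g\omega\ge(1-8Bc_B-14c_B)\|g\|_1,$$

which is positive when $c_B$ is small. □

In both constructions below, the nodes are group sizes $x\ge2$ that occur at least twice, so each is one of the $\lambda_j$. Given weights $w_x\ge0$ with $\sum w_x<2$, give the eigenvalue $x$ the coefficient $w_x/x$ in (2.2). Set $v_0=1-\sum w_x/x>0$ and all remaining coefficients to zero. This yields a data set with

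$$Q(1/s)=1-\sum_x\frac{w_x}{s+x}. \tag{A.11}$$

Let $h$ be a large integer and now put $L=h^2$. For each $j=0,\ldots,h$, take two groups of size $\max\{2,\lceil L\sin^2(\pi j/2h)\rceil\}$. Add $h$ further groups of size $L$. Then $h^3\le n\le4h^3$, $\gamma\le C/h^2$, and $h\le\Xi\le4h$ on $(0,L)$.

Rounding moves each node by at most 2, and so moves its angle in $[0,L]$ by at most $C/h$. By Lemma 1, $\mu_0\asymp h/m$ and $\int_0^L|P-1|\le CL/h^2$. Hence Lemma 2 applies to $\omega=\mu$ and $\omega_0=\mu_0$, with $p=\lfloor ch\rfloor$ for a small absolute $c$.

Write $e_l=\int x^l\mu-\sum w_xx^l$. Since the moment vector is an interior point, there is $\eta>0$ such that, for every $\varepsilon\in(0,1)$, we can choose admissible weights with

$$\sum_{l=0}^p(-1)^le_lt^l=\eta\prod_{i=1}^p(t-i\varepsilon).$$

Here $\sum w_x\le1+|e_0|<2$ for small $\eta$, and $|e_l|\le3L^l$ for all $l$. Expanding (A.11) and Lemma 1 in powers of $t$ gives

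$$Q(t)-Q_0(t)=\eta t\prod_{i=1}^p(t-i\varepsilon)+O(t^{p+2})\qquad(t\to0),$$

uniformly in $\varepsilon$, with $h$ fixed. At the points $t=(i+\frac12)\varepsilon$, $i=0,\ldots,p$, the first term has exact order $\varepsilon^{p+1}$ and alternates in sign. For small $\varepsilon$, (A.10) shows that $\ell$ alternates in sign at these points. It therefore has at least $p/2-1$ modes. Take $h=\lfloor(N/4)^{1/3}\rfloor$. Bounded $N$ are covered by $M(N)\ge1$. □

### A.3 Proof of Theorem 3

*Upper bound.* The points of Definition 1 determine $2M-2$ consecutive intervals over which $\ell$ alternately falls and rises by at least $\delta$. Call these intervals *swings*. By (3.1), only boundedly many lie in $[1,\infty)$. The total decrease of $\ell$ on $[0,1/N]$ is at most $\frac12\log D(1/N)\le\frac12$, so at most $C_\delta$ swings lie there.

For the rest, put $t=e^x$ and $G(x)=t\ell'(t)$. Then $2G=mq-t(\log D)'$, where $q=-tQ'/Q$. Fix $\eta\in(0,1)$ and consider the strip $|\operatorname{Im}x|<\pi-\eta$. In this strip,

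$$|1+\lambda t|\ge\sin(\eta/2)(1+\lambda|t|),\qquad |Q(t)|\ge\sin(\eta/2)\,Q(|t|).$$

The second inequality holds because the terms of (2.2) lie in a sector of angle at most $\pi-\eta$. So $G$ is analytic in the strip, and

$$|G(x)|\le C_\eta\{mq(|t|)+|t|(\log D)'(|t|)\}.$$

Suppose $G$ has a real zero $x_0$. At that point the two terms in braces are equal, and each is at most $Ne^{x_0}$. On the real line their logarithmic derivatives in $x$ lie in $[-2,2]$. Therefore

$$|G(x)|\le C_\eta Ne^{x_0}e^{2|\operatorname{Re}x-x_0|}. \tag{A.12}$$

Let a window $[a,a+W]$ of the $x$-axis contain $\nu\ge2$ whole swings. The mean value theorem gives points $y_1<\cdots<y_\nu$ in the window at which $G$ alternates in sign and $|G|\ge\delta/W$. Choose a zero $x_j$ of $G$ in each $(y_j,y_{j+1})$.

By (A.12), $G(x)e^{-(x-y_i)^2}$ is bounded in the strip by $C_{\eta,W}Ne^a$. Apply (A.8) with $\Phi(x)=\tanh[\pi(x-y_i)/\{4(\pi-\eta)\}]$ to get

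$$\sum_jg(y_i-x_j)\le\log N+a+C_{\eta,W,\delta},\qquad g(x)=\log\coth\frac{\pi|x|}{4(\pi-\eta)}.$$

The function $g$ is convex and decreasing on $(0,\infty)$, and $\int_{-\infty}^\infty g=\pi(\pi-\eta)$. By interlacing, the left side is at least $\sum_{l\ne i}g(y_i-y_l)$.

Average over $i$. For each lag $j$ we have $\sum_i(y_{i+j}-y_i)\le jW$, so convexity gives

$$\log N+a+C_{\eta,W,\delta}\ge2\sum_{j=1}^{\nu-1}\left(1-\frac j\nu\right)g\!\left(\frac{jW}{\nu-j}\right).$$

The right side is a Riemann sum of a monotone integrable function. As $\nu\to\infty$ it is asymptotic to

$$\frac{2\nu}W\int_0^\infty g(z)(1+z/W)^{-3}\,dz.$$

Given $\varepsilon>0$, choose $\eta$ small and then $W$ large. For $a\ge-\log N$ we obtain

$$\nu\le(1+\varepsilon)\frac{W(\log N+a)}{\pi^2}+C_{\varepsilon,\delta}.$$

Cover $[-\log N,0]$ by consecutive windows, starting at $-\log N$. At most one swing straddles each endpoint. Summing gives

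$$2M-2\le(1+\varepsilon)\frac{(\log N)^2}{2\pi^2}+C_{\varepsilon,\delta}\log N,$$

which is the required upper bound.

*Lower bound.* Fix $\varepsilon\in(0,1/6)$, put $U=\log N$, and define the entire function

$$\chi(x)=\pi^{-1/2}\int_{2\varepsilon U}^{(1-2\varepsilon)U}e^{-(x-z)^2}\,dz.$$

**Lemma 3.** Let $H=H_N$ be entire functions that are real and uniformly bounded on the real line. Suppose that, for real $x$, $|y|\le\pi$ and a constant $C_0$ free of $N$,

$$|H(x+iy)|\le C_0\,\chi(x)\,e^{(1-\varepsilon)|U-x|}. \tag{A.13}$$

Then, for large $N$, there are data sets with $n\le N$ such that $\ell(e^{-x})-H(x)\to0$ uniformly in $x\ge2\varepsilon U$.

*Proof.* Let $a_0=\lceil\varepsilon\log_2N\rceil$, $a_1=\lfloor(1-\varepsilon)\log_2N\rfloor$ and $L=2^{a_1}$. Cover $[0,L]$ by the intervals $I_{a_0}=[0,2^{a_0}]$ and $I_a=[2^{a-1},2^a]$, $a_0<a\le a_1$.

Divide each $I_a$ into $h=2^{\lfloor a_0/2\rfloor}$ equal parts. The positive division points are integers of size at least 2. Use them as nodes, with two groups of each such size. With $N'=N/U^2$, add $\lfloor N'/2^a\rfloor$ groups of size $2^a$ for each $a_0\le a\le a_1$.

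The number of observations is $O(hL+N'U)=o(N)$. The $O(hU)$ groups of the first kind are negligible in number compared with $N'/L$. So, by (2.1), $\Xi\asymp N'/2^a$ in the interior of $I_a$. Also $d=O(N'/2^{a_0})$ and $m\ge N'/2$, so $\gamma=O(N^{-\varepsilon})$.

The function $H(\log s)$ is analytic off the negative axis. By (A.13) it vanishes faster than any power at $0$ and $\infty$. Cauchy's formula gives

$$H(\log s)=\int_0^\infty\frac{\zeta(x)}{s+x}\,dx,\qquad \zeta(x)=-\pi^{-1}\operatorname{Im}H(\log x+i\pi).$$

Let $\tilde\zeta$ be $\zeta$ restricted to $[2^{a_0},L]$. Outside this interval, $\log x$ is at a distance $\Delta\ge\varepsilon U-1$ from $[2\varepsilon U,(1-2\varepsilon)U]$, and $|\zeta(x)|\le C_0e^{U+\Delta-\Delta^2}$. Since $1/(s+x)\le1/x$, replacing $\zeta$ by $\tilde\zeta$ changes the integral by $o(1)$, uniformly in $s>0$.

On $I_a$ we have $|\tilde\zeta(x)|\le C_0(N/x)^{1-\varepsilon}=o(N'/2^a)$, because $(N/x)^\varepsilon\ge N^{\varepsilon^2}$. Put

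$$\omega=\mu+2\tilde\zeta/m,\qquad \omega_0=\mu_0+2\tilde\zeta/m.$$

Then $\omega_0\asymp N'/(m2^a)$ on $I_a$. Lemma 1 with $X=2^a$ gives $\int_{I_a}|P-1|=O(|I_a|\,UN^{-\varepsilon})$. The gaps between node angles are $O(h^{-1/2})$. So, for large $N$, Lemma 2 applies on every $I_a$ with $p=\lceil2U\rceil$.

We obtain nonnegative weights on each $I_a$ that match the moments of $\omega$ there through degree $p$. Add the weights at shared endpoints. Since $\tilde\zeta/m=o(\mu_0)$ and $\int\mu_0\le1$, the total weight and $\int|\omega|$ are both at most $1+o(1)$. Thus (A.11) defines a data set.

For $s\ge N^{2\varepsilon}$, the point $-s$ is at distance at least $|I_a|$ from each $I_a$. The Taylor polynomial of $1/(s+x)$ of degree $p$ about the midpoint of $I_a$ therefore has error at most $3^{-p}\le N^{-2}$ on $I_a$. Consequently, uniformly in such $s$,

$$Q(1/s)-Q_0(1/s)=-\frac2m\{H(\log s)+o(1)\}.$$

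By Lemma 1, $1-1/s\le Q_0(1/s)\le1$. The result now follows from (A.10) and the boundedness of $H$. □

Apply Lemma 3 to

$$H(x)=\delta\,\chi(x)\cos\left\{\frac{(1-\varepsilon)(U-x)^2}{2\pi}\right\}.$$

For $|y|\le\pi$ we have $|\chi(x+iy)|\le e^{\pi^2}\chi(x)$, and the argument of the cosine has imaginary part at most $(1-\varepsilon)|U-x|$ in modulus. So (A.13) holds.

On $[3\varepsilon U,(1-3\varepsilon)U]$, $\chi\to1$ uniformly, and the argument of the cosine changes by $(1-\varepsilon)(1-6\varepsilon)U^2/(2\pi)$. The successive extremes of the cosine give values $\pm\delta+o(1)$ of $\ell$. For large $N$, therefore,

$$M_\delta(N)\ge\frac{(1-\varepsilon)(1-6\varepsilon)}{4\pi^2}\,U^2-2.$$

Letting $\varepsilon\to0$ completes the proof. □

### A.4 Proof of Theorem 4

Extend $F$ to a continuous function of compact support. Choose $\kappa\ge1$ so that

$$F_\kappa(x)=\kappa\pi^{-1/2}\int F(z)\,e^{-\kappa^2(x-z)^2}\,dz$$

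is uniformly within $\eta/2$ of $F$ on the real line. Take $\varepsilon=1/8$ and $H(x)=F_\kappa(U/2-x)$. For large $N$, the support of $F(U/2-\cdot)$ lies in $[U/4,3U/4]$. Hence $|H(x+iy)|\le\kappa e^{\kappa^2\pi^2}\|F\|_\infty\,\chi(x)$ for $|y|\le\pi$, and (A.13) holds. Lemma 3 gives $\ell(N^{-1/2}e^x)-F_\kappa(x)\to0$ uniformly on the given interval. □
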